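\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf A Dichotomy for Consistent Query Answers under\\ Arbitrary Functional Dependencies outside Attack Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the data complexity of consistent query answers under tuple deletions, for Boolean conjunctive queries without self-joins or built-in predicates. A dichotomy between PTIME and co-NP-complete is known when every relation has a single key. We prove one that admits \emph{every} set of functional dependencies, when at most one relation may be inconsistent. We then allow any number of inconsistent relations, provided that each atom on a cycle of the attack graph has dependencies with nested left-hand sides. The other atoms carry arbitrary dependencies. The tractable cases are solved by recursion, Horn-like propagation and graph matching. We do not give a procedure that decides which side of the dichotomy a query is on, and the remaining attack cycles are left open.
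\end{abstract}

\section{Introduction}

A database that violates its functional dependencies (FDs) can be made consistent by deleting tuples, usually in many ways. Each maximal consistent subset is a \emph{repair}, and a query is \emph{consistently true} if it holds in all repairs \cite{ABC}. For which queries and FDs can this be tested efficiently?

Chomicki and Marcinkowski \cite{CM} drew the first boundary. They gave a tractable class of conjunctive queries under one FD per relation, and showed that two keys on one relation can make a single-atom query co-NP-complete. Koutris and Wijsen \cite{KW17} later classified all self-join-free conjunctive queries under one key per relation. For several keys they characterized first-order rewritability \cite{KW20}. We know of no published PTIME/co-NP dichotomy that admits all sets of FDs, even with a single inconsistent relation.

We prove that consistent answering of a self-join-free Boolean conjunctive query without built-in predicates is in PTIME or co-NP-complete in each of these settings:
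\begin{itemize}
\item the FDs are arbitrary, and at most one relation may violate its FDs (Theorem~\ref{t:one});
\item any number of relations may be inconsistent, every atom on a cycle of the attack graph has FDs with nested left-hand sides, and the FDs of all other atoms are arbitrary (Theorem~\ref{t:main}).
\end{itemize}
The second result contains the first. It also contains the PTIME/co-NP dichotomy of \cite{KW17}, which is an ingredient of its proof.

General FDs behave differently from keys. Two tuples can agree on the left-hand side of an FD and still be compatible, so keeping a tuple can \emph{protect} another one against deletion. Example~\ref{e:zip} shows the effect. We identify a single obstruction, a \emph{switch}, and prove that a switch gives hardness and that its absence gives an algorithm. We have no bound on the size of a smallest switch, so we do not claim that the classification is decidable.

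Section~\ref{s:basic} fixes the notation. Section~\ref{s:one} treats one inconsistent relation and Section~\ref{s:many} treats several. Section~\ref{s:related} discusses earlier work, and Section~\ref{s:concl} lists open problems.

\section{Basic Notions}\label{s:basic}

\subsection{Queries, constraints and repairs}

A \emph{query} $q$ is a Boolean conjunctive query with no repeated relation symbol and no built-in predicate. We identify each atom with its relation $R$, which carries a set $\Sigma_R$ of FDs. Each atom is declared \emph{rigid} or \emph{soft}. An instance must satisfy the FDs of the rigid relations and may violate those of the soft ones. Atoms without nontrivial FDs count as rigid. The usual setting is the one in which all other atoms are soft.

Two $R$-facts \emph{conflict} if together they violate $\Sigma_R$. A repair is a maximal conflict-free subset of the instance. We write $D_q$ for the set of instances in which $q$ is true in every repair. The query and the FDs are fixed, and $D_q$ is in co-NP.

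We may assume that atoms contain neither constants nor repeated variables. Replace a constant by a new variable $z$, and add a rigid atom $E(z)$ with $\emptyset\to z$. Replace a repeated occurrence of $x$ by a new variable $x'$, and add a rigid atom $E(x,x')$ with $x\to x'$ and $x'\to x$. The old problem reduces to the new one by filling $E$ with the constant or the identity. For the converse, rename the values of the new column injectively, so that joining with $E$ becomes the original equality test. Renaming preserves conflicts, and an empty $E$ makes the query false.

We can now identify the attributes of $R$ with its set $U_R$ of variables. Let $V$ be the set of all variables. A valuation $\theta$ of $V$ has an $R$-fact $\theta_R$ for each atom $R$. It is a \emph{match} in an instance that contains all these facts. For facts or valuations $s,t$, let $\ag(s,t)$ be the set of variables on which both are defined and equal. We refer to both facts and valuations as \emph{tuples}.

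\subsection{The attack graph}

For a soft atom $R$, let $K_R$ be the intersection of the left-hand sides of its nontrivial FDs. Conflicting $R$-facts agree on $K_R$. Let $R^+$ be the closure of $K_R$ under the FDs of all other atoms.

\begin{definition}
A soft atom $R$ \emph{attacks} a soft atom $S\ne R$ if there is a sequence of atoms from $R$ to $S$ in which consecutive atoms share a variable outside $R^+$. The \emph{attack graph} has the soft atoms as vertices and the attacks as edges.
\end{definition}

For one key per relation this is the attack relation of \cite{KW17}. A set of FDs is a \emph{chain} if it is equivalent to a set whose left-hand sides are linearly ordered by inclusion \cite{LKW}. Every single FD is a chain.

\subsection{An example}

\begin{example}\label{e:zip}
Let $R(\mathit{City},\mathit{Street},\mathit{Zip})$ have the FDs $\mathit{City}\,\mathit{Street}\to\mathit{Zip}$ and $\mathit{Zip}\to\mathit{City}$. Let $T$ be unconstrained, and consider $\exists s,z\,[R(c,s,z)\wedge T(s,z)]$ for a constant $c$. Call an $R$-fact \emph{bad} if it occurs in a match and \emph{good} otherwise. We look for a repair without bad facts.

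A bad fact $(c,s,z)$ can be excluded by a good fact $(c,s,z')$, or by a fact that gives $z$ to another city. Keeping $(c,s,z')$ rules out the second method for all bad facts with zip code $z'$. So we repeatedly delete a good fact $(c,s,z')$ if $z'$ occurs in a bad fact whose street has no good fact left in $c$. Afterwards, every street that still has a good fact in $c$ can safely use it. The zip codes of the remaining bad facts must be given to distinct streets of other cities. This is a bipartite matching problem, so the query is tractable.
\end{example}

\section{One inconsistent relation}\label{s:one}

\begin{theorem}\label{t:one}
If $q$ has one soft atom, then $D_q$ is in PTIME or co-NP-complete, whatever FDs the atoms carry.
\end{theorem}

In this section $R$ is the soft atom, $U=U_R$, and $X\subseteq U$ is the set of variables that $R$ shares with other atoms. ``Fact'' means $R$-fact. A subset of $U$ is \emph{closed} if it is closed under $\Sigma_R$, and \emph{open} otherwise. Thus two facts conflict iff they agree on an open set. Here and below, ``agree on'' refers to the exact agreement set unless the context gives only an inclusion. A subset of $V$ is a \emph{flat} if it is closed under the FDs of the rigid atoms. Closed sets are preserved by intersection, and so are flats. Since $\ag(f,\theta)\cap\ag(t,\theta)=\ag(f,\theta)\cap\ag(f,t)$, we have
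\begin{equation}\label{eq:meet}
\ag(f,\theta),\ \ag(f,t)\text{ closed}\quad\Longrightarrow\quad \ag(f,\theta)\cap\ag(t,\theta)\text{ closed}.
\end{equation}

\subsection{Systems}

\begin{definition}
A \emph{system} consists of finitely many valuations, called \emph{points}, and finitely many facts. Any two points must agree on a flat. Every fact $g$ must be \emph{harmless}: $g$ and the rigid facts of the points contain no match. A fact $g$ \emph{blocks} a point $\theta$ if $\ag(g,\theta)$ is open. A \emph{solution} is a conflict-free set of facts that blocks every point.
\end{definition}

Solvability of systems is polynomially equivalent to the complement of $D_q$. From an instance, take the matches as points, together with the facts that occur in no match. From a system, take its facts together with all facts of its points. In both directions, a repair falsifies $q$ iff its $R$-facts form a solution, and every solution extends to such a repair.

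Besides deleting tuples, we use three operations on systems.
\begin{itemize}
\item \emph{Copying over a flat $Y$.} Add copies of some tuples, renaming their values at variables outside $Y$ injectively to new values. The copy of $s$ agrees with an old tuple $t$ on $\ag(s,t)\cap Y$.
\item \emph{Gluing at a point $\theta$.} Take the union of two systems that share $\theta$ and no other values. Tuples $s,t$ from different sides agree on $\ag(s,\theta)\cap\ag(t,\theta)$. We call this the \emph{gluing rule}. To glue \emph{a copy of} some tuples at $\theta$ means to glue an isomorphic system along $\theta$.
\item \emph{Adding a generic fact.} For $M\subseteq U$ with $X\not\subseteq M$, the fact $\theta[M]$ equals $\theta$ on $M$ and has new values elsewhere.
\end{itemize}
All three produce systems. A generic fact is harmless because it has a new value in $X$. Also, $g$ is harmless whenever some map on values sends points to points of a system and sends $g$ to one of its facts. After copying, map the copies to the originals. After gluing, map the side not containing $g$ onto $\theta$.

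Our induction has two parameters. The first is a flat $C$ on which all points are required to be equal. From now on, only flats containing $C$ are considered. The second is a downward closed family $\cN$ of such flats, called \emph{neutral}. The following notions depend on $C$ and $\cN$.

\begin{definition}
A set $M\subseteq U$ is \emph{regular} if $X\not\subseteq M$ and $M\cap Y$ is closed for all $Y\in\cN$. A system is regular if all sets $\ag(g,\theta)$ are regular. A \emph{trigger} is a regular open set. A fact $g$ \emph{touches} $\theta$ if $\ag(g,\theta)$ contains a trigger. Two points are \emph{remote} if they agree on a neutral flat. A fact $f$ \emph{pins} $\theta$ if it touches $\theta$, does not block $\theta$, and blocks some point remote from $\theta$. In that case $\ag(f,\theta)$ is a \emph{pin type}.
\end{definition}

The intersection of a regular set with a regular set, a closed set or a flat is regular. So copying, gluing and adding $\theta[M]$ for regular $M$ preserve regularity. All systems below are regular. We use two observations constantly:
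\begin{itemize}
\item a neutral flat contains no trigger, so its regular subsets are closed;
\item a fact that does not touch $\theta$ neither touches nor conflicts with anything on the other side of a gluing at $\theta$.
\end{itemize}

\subsection{Wires and switches}

\begin{definition}
A \emph{wire} is a system with two remote points $\theta,\eta$ and two conflicting facts $h,h'$, such that $h'$ blocks $\eta$, $h'$ does not touch $\theta$, and $h$ does not touch $\eta$. The set $\ag(h,\theta)$ is then a \emph{wire type}. An open wire type is a \emph{wire trigger}.
\end{definition}

\begin{lemma}\label{l:wire}
\begin{enumerate}
\item[(a)] If $M$ is a wire type and $Y$ is a flat, then $M\cap Y$ is a wire type.
\item[(b)] If $g$ blocks two remote points $\eta,\eta'$, then $\ag(g,\theta)$ is a wire type for every point $\theta$ remote from $\eta$.
\item[(c)] Every trigger contained in a pin type is a wire type.
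\item[(d)] Suppose $Y\cap U$ is open for some neutral $Y$. If $g$ blocks a point, then $\ag(g,\theta)$ is a wire type for every point $\theta$. In particular, every trigger is a wire type.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Replace $\theta$ by its copy over $Y$.

(b) Glue a copy $(g^*,\eta^*)$ of $(g,\eta')$ at $\eta$. The facts $g,g^*$ agree on the open set $\ag(g,\eta)$. They form a wire with $\theta$ and $\eta^*$.

(c) Let $f$ pin $\theta$ and block the remote point $\eta$. Put $Y=\ag(\theta,\eta)$ and $M=\ag(f,\eta)$, and let $A\subseteq\ag(f,\theta)$ be a trigger. Then $A\cap M=A\cap Y$. Take $h=\theta[A]$ and a copy $\eta'$ of $\theta$ over $Y$. Let $h'$ equal $h$ on $M$, equal $\eta'$ on $A$, and be new elsewhere. It is harmless, since its values on $X\setminus A$ occur in no point. We have $\ag(h,h')=M$, $\ag(h',\eta')=A$, and $\ag(h',\theta)=\ag(h,\eta')=A\cap Y$. This is a wire of type $A$.

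(d) Copy $g$ and a point that it blocks over $Y$. The copy of $g$ agrees with $g$ on $Y\cap U$, so we obtain a wire. For the last claim take $g=\theta[M]$.
\end{proof}

\begin{definition}
A \emph{switch} is a system whose facts include three generic facts $h_i=\theta_i[M_i]$, $i=0,1,2$, where each $M_i$ is a wire type, such that:
\begin{itemize}
\item some solution contains neither $h_1$ nor $h_2$;
\item some solution omits $h_0$, and every such solution contains both $h_1$ and $h_2$.
\end{itemize}
The points $\theta_i$ need not be distinct.
\end{definition}

\begin{lemma}\label{l:hard}
If a switch exists for some $C$ and $\cN$, then $D_q$ is co-NP-complete.
\end{lemma}
\begin{proof}
Replace each $h_i$ by a wire of type $M_i$ glued at $\theta_i$. The fact $h$ of the wire agrees with the old tuples exactly as $h_i$ did, and takes its name. Call the other fact $h_i'$, and call the other point $\eta_i$ a \emph{tip}. In the resulting system $E$, each tip is remote from all other points. Only $h_i'$ touches $\eta_i$. Moreover, $h_i'$ touches no other point and conflicts only with $h_i$. Hence a conflict-free set that blocks all non-tips can also block $\eta_0$, or both $\eta_1$ and $\eta_2$. It cannot block $\eta_0$ together with another tip.

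Satisfiability is NP-complete when every variable occurs twice positively and once negatively. To see this, give each occurrence its own variable, join these by a cycle of implications, and negate variables where needed (cf.\ \cite{Tovey}). Given such a formula, take a copy of $E$ for each variable and a point for each clause. Join $\eta_1,\eta_2$ to the clauses of the positive occurrences, and $\eta_0$ to the clause of the negative one. Each connection is a path of $\ell$ further copies of $E$, for a large constant $\ell$. A copy on a path is entered at $\eta_0$ and left, alternately, at $\eta_1$ or $\eta_2$. Its third tip is deleted. Consecutive copies share a tip, and the last tip is the clause point. Call the shared points \emph{junctions}.

On the variables where all three tips of $E$ agree, give all junctions the same values, called \emph{global}. Identify other values only as the sharing of junctions requires. A non-global value cannot pass through two consecutive copies on a path. So the copies containing it lie within bounded distance of each other. For large $\ell$, a neighborhood of any fixed radius is obtained by repeated gluing. The agreement of two tuples is therefore given by the gluing rule along a shortest path. If there is no path, they agree only on global values, and the rule applies as if there were a long one. In particular, points agree on flats.

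Every fact $g$ is harmless. Suppose it were in a match $\mu$. Consider the variables reachable from $R$ through atoms, using only variables whose $\mu$-values are non-global. Reset all other variables to the values of a tip in the copy containing $g$. The result is a match through $g$ within a neighborhood of radius $O(|V|)$. This is impossible, because gluing preserves harmlessness.

Since tips are remote from the other points of $E$, a fact blocks only points of its own copy. Facts of different copies conflict only if both touch a common junction. A copy on a path can block either of its two junctions, but not both. So in a solution, a clause is blocked by a path only if the variable's copy blocks the other end of that path. This defines a satisfying assignment. Conversely, given a satisfying assignment, direct the paths of true literals towards their clauses and the other paths towards their variables. Use just one fact $h_i'$ to block each junction. The result is a solution.
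\end{proof}

\subsection{Consequences of having no switch}

For the rest of Section~\ref{s:one}, assume that no switch exists for any $C$ and $\cN$. To refute a configuration we build a switch from it and list the two solutions. The agreements needed to check them follow from the gluing rule.

\begin{lemma}\label{l:no}
\begin{enumerate}
\item[(a)] If a flat $Y$ contains a wire trigger, then $M\cap Y$ is open for every wire trigger $M$.
\item[(b)] Suppose $\ag(\theta_1,\theta_2)$ contains a wire trigger, $g_1,g_2$ do not conflict, and $g_i$ blocks $\theta_i$ but not $\theta_{3-i}$. Then some $\ag(g_i,\theta_j)$ is not a wire type.
\item[(c)] If $F$ is a pin type and $M$ is a wire trigger, then $M\cap F$ is open. Hence, if $f$ pins $\theta$ and blocks a point $\eta$ remote from $\theta$, then $\ag(f,\eta)$ is not a wire type.
\item[(d)] Let $\theta,\theta'$ be remote and let $g,g'$ conflict. Suppose $g$ blocks $\theta$ and pins $\theta'$, while $g'$ blocks $\theta'$ and not $\theta$. Then $\ag(g,\theta')\cap\ag(g',\theta')$ is open.
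\item[(e)] Say that a solution \emph{respects} $(\theta,F)$ if $F\cap\ag(t,\theta)$ is closed for all its facts $t$. In a solvable system, consider pairs $(\theta_j,F_j)$, where $F_j$ is a pin type and $F_j\cap\ag(\theta_j,\theta)$ is closed for every point $\theta$. If each pair is respected by some solution, then one solution respects them all.
\item[(f)] Let $\theta_0,\theta_1,\theta_2$ be pairwise remote, and let $g_i$ block $\theta_i$. For $i=1,2$, suppose that $g_0$ conflicts with $g_i$, $g_0$ does not touch $\theta_i$, and $g_i$ does not touch $\theta_0$. Then $g_1$ and $g_2$ conflict. In particular they are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $A\subseteq Y$ be a wire trigger and suppose $M\cap Y$ is closed. Take a point $\theta_1$, its copy $\theta_2$ over $Y$, $h_0=\theta_1[A]$, and $h_i=\theta_i[M]$ for $i=1,2$. This is a switch, with solutions $\{h_0\}$ and $\{h_1,h_2\}$.

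(b) Suppose all four are wire types. Put $Y=\ag(\theta_1,\theta_2)$, $M_i=\ag(g_i,\theta_i)$ and $F_i=\ag(g_i,\theta_{3-i})$, so that $M_i\cap Y=F_i\cap Y$. Let $h_i=\theta_i[M_i]$ if this set is closed, and $h_i=\theta_{3-i}[F_i]$ otherwise. Either way, $h_i$ blocks $\theta_i$ and not $\theta_{3-i}$. The set $\ag(h_1,h_2)$ is closed in all cases:
\begin{itemize}
\item if both facts are of the first kind, it is $(M_1\cap Y)\cap(M_2\cap Y)$;
\item if they are of different kinds, it is $M_i\cap F_{3-i}$, which is closed by \eqref{eq:meet};
\item if both are of the second kind, it is $F_1\cap F_2\cap Y=F_1\cap F_2\cap\ag(g_1,g_2)$.
\end{itemize}
Adding $h_0=\theta_1[A]$, for a wire trigger $A\subseteq Y$, gives a switch as in (a).

(c) Let $f$ pin $\theta$ with type $F$ and block the remote point $\eta$. Let $A\subseteq F$ be a trigger. It is a wire type by Lemma~\ref{l:wire}(c). Suppose $M\cap F$ is closed. Take $\theta$, the fact $t=\theta[A]$, and two copies $(f_i,\eta_i)$ of $(f,\eta)$ glued at $\theta$. Add $h_0=\theta[M]$ and $h_i=\eta_i[A]$. Then $\{h_0,f_1,f_2\}$ and $\{t,h_1,h_2\}$ are solutions. Without $h_0$ we need $t$, which conflicts with both $f_i$. So this is a switch. For the second claim, $\ag(f,\eta)\cap F$ lies in the neutral flat $\ag(\theta,\eta)$ and is therefore closed.

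(d) Put $Y=\ag(\theta,\theta')$ and shrink $\cN$ to the flats inside $Y$. The hypotheses persist. Write
\[M=\ag(g,\theta),\quad F'=\ag(g,\theta'),\quad M'=\ag(g',\theta'),\quad F=\ag(g',\theta),\]
and suppose $M'\cap F'$ is closed. Let $F_0=F\cap(M\cup Y)$. This set is now regular, since $F_0\cap Y=F\cap Y$. If it contained a trigger $A_0$, then $g'$ would pin $\theta$ and $A_0$ would be a wire trigger. But $A_0\cap F'\subseteq Y$ is closed, contradicting (c). So $F_0$ contains no trigger.

Give $g'$ new values on $F\setminus F_0$. It stays harmless, and neither $\ag(g',\theta')$ nor $\ag(g,g')$ changes. Now $g'$ does not touch $\theta$. Let $A\subseteq F'$ be a trigger, hence a wire type. Extend the system $\{\theta,\theta',g,g'\}$ as follows.
\begin{itemize}
\item Glue a copy $(\eta,k,k')$ of $(\theta,g,g')$ at $\theta'$.
\item Glue two isomorphic copies of $\{\theta',g,\theta\}$, identifying their point $\theta'$ with our $\theta$. This gives facts $f_i$ that pin $\theta$ with type $F'$ and block new points $\eta_i$.
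\item Add $t=\theta[A]$, $h_0=\eta[A]$, and $h_i=\eta_i[A]$ for $i=1,2$.
\end{itemize}
The sets $\{h_0,k',g,f_1,f_2\}$ and $\{k,g',t,h_1,h_2\}$ are solutions. Here we use that $M'\cap F'$ and $M\cap F'\subseteq Y$ are closed. A solution without $h_0$ needs $k$, hence $g'$, hence $t$, hence $h_1$ and $h_2$. This is a switch.

(e) Otherwise take a minimal set of pairs that cannot be respected together. It has at least two members, say $a$ and $b$. For each member $j$, glue at $\theta_j$ a fact $f_j$ that pins it with type $F_j$, together with a remote point $\eta_j$ blocked by $f_j$. For $b$ glue two such copies. By the hypothesis on the $F_j$, the new facts do not conflict with each other, and each blocks only its own $\eta_j$. An old solution is compatible with $f_j$ iff it respects pair $j$. Add a generic fact of some wire trigger type at $\eta_a$, as $h_0$, and at the two points $\eta_b$, as $h_1,h_2$. Such a type exists by Lemma~\ref{l:wire}(c). Minimality makes this a switch.

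(f) The set $M=\ag(g_0,\theta_0)$ is a wire trigger. Add $h_i=\theta_i[M]$ for $i=0,1,2$. If $g_1,g_2$ do not conflict, we have a switch with solutions $\{h_0,g_1,g_2\}$ and $\{g_0,h_1,h_2\}$.
\end{proof}

\subsection{A matching problem}

\begin{lemma}\label{l:match}
Suppose the points of a system are partitioned into \emph{items}, and points of different items are remote. Suppose each fact is declared an \emph{option} for some items. It blocks a point in each of these, and touches no point of any other item. Then we can decide in PTIME whether some conflict-free set contains an option for every item.
\end{lemma}
\begin{proof}
Consider the pairs $(g,I)$ in which $g$ is an option for $I$. Two pairs $(g,I)$ and $(g',I')$ \emph{clash} if $g,g'$ conflict, $g$ is not an option for $I'$, and $g'$ is not an option for $I$. It suffices to cover all items by facts whose pairs do not clash. Indeed, in a minimal such cover every fact has an item of its own, so the cover is conflict-free.

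Suppose $g$ is an option for $I$ and for $J\ne I$, blocking $\theta\in I$ and $\eta\in J$. Glue a copy $(g^*,\theta^*)$ of $(g,\theta)$ at $\eta$. The fact $g^*$ conflicts with $g$, blocks $\theta^*$, and touches no old point outside $J$. The point $\theta^*$ is remote from all old points, and no old fact touches it. Lemma~\ref{l:no}(f) now has three consequences.
\begin{enumerate}
\item The fact $g$ is not an option for a third item $J'$. Otherwise the facts $g^*$ built for $J$ and for $J'$ would conflict, although they agree only within a neutral flat.
\item If $(g',I')$ clashes with $(g,I)$, then $g'$ conflicts with $g^*$. So $g'$ touches $\eta$ and is an option for $J$, and $I'\ne J$.
\item In the component of $(g,I)$ in the clash graph, every fact has $J$ as its second item, by 2. Applying Lemma~\ref{l:no}(f) along paths shows that all these facts conflict with $g^*$. Applying it with $g_0=g^*$, and using 1, shows that any two pairs of the component with different items clash.
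\end{enumerate}
So such a component is complete multipartite, with one part per item. We label it $J$.

In every other component each fact is an option for just one item. By Lemma~\ref{l:no}(f), a path through three pairs with distinct items closes to a triangle. If the component involves at least three items, it contains such a path and hence a triangle. It is then complete multipartite. To see this, add its vertices to the triangle one at a time, each adjacent to an earlier one. The triangle rule joins the new vertex to all earlier vertices of a third item, and through one of those to all remaining vertices of other items. If a component involves two items and is not complete bipartite, keep two non-clashing options, one for each item, and delete the rest. Nothing is lost, and the two become isolated.

Now form a graph whose vertices are the components. A fact with two items is an edge between the components of its two pairs. A fact with one item $I$ is an edge from its component to a new vertex labeled $I$. The labels on an edge are exactly the items of its fact. Clashing facts share a vertex, and facts sharing a vertex either clash or have the same items. We therefore need a matching that covers at least one vertex of each label. For a label with $s\ge1$ vertices, add $s-1$ new vertices adjacent to all of them, and ask for a matching that covers all labeled vertices. This is a weighted matching problem \cite{Edm}. If some label has no vertex, reject.
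\end{proof}

\subsection{The induction}

We show that solvability of regular systems is in PTIME for all $C$ and $\cN$. We use downward induction on $C$ and, for fixed $C$, on $\cN$. The least flat $C$ with $\cN=\emptyset$ gives Theorem~\ref{t:one}. The recursion has constant depth, and the wire types and pin types form fixed finite tables. A call can require a given fact to be used, by deleting the facts that conflict with it and the points that it blocks.

If all flats are neutral, then no fact blocks a point, and the problem is trivial.

Suppose $\cN=\emptyset$. Consider a fact $g$ for which $\ag(g,\theta)\cap C$ is open; this does not depend on $\theta$. The closure of this set under $\Sigma_R$ contains a variable outside $C$, or else $g$ blocks every point. All points not blocked by $g$ equal $g$ on that closure, so they are equal on a flat larger than $C$. By induction we can test whether a solution contains $g$. If all these tests fail, delete all such facts. The system becomes $\{C\}$-regular.

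Now suppose $\cN\ne\emptyset$. If a minimal non-neutral flat contains no trigger, adding it to $\cN$ leaves every regular system regular, and induction applies. So we assume:
\begin{quote}
every non-neutral flat contains a trigger.
\end{quote}
For a minimal non-neutral flat $Z$, a \emph{group} is a class of points with the same values on $Z$. Since $Z\supsetneq C$, induction solves all problems about a single group. Call a fact $g$ \emph{costly} for a group $\gamma$ if $\ag(g,\theta)$ is a wire type for every $\theta\in\gamma$, and \emph{cheap} for $\gamma$ otherwise. There are two cases.

\subsection{Every minimal non-neutral flat contains a wire trigger}

By Lemma~\ref{l:no}(a) there is only one such flat $Z$, because the intersection of two would be neutral. So points of different groups are remote.

\paragraph{Removing pins.}
Call a trigger $M$ \emph{sheltered} if $M\cap F$ is closed for some pin type $F$. By Lemma~\ref{l:no}(c), it is not a wire type. Moreover, $M\cap F'$ is closed for every pin type $F'$. Otherwise it would be a wire trigger whose intersection with $F$ is closed. A fact $g$ is sheltered for $\gamma$ if it blocks a point of $\gamma$, and $\ag(g,\theta)$ is sheltered for each $\theta\in\gamma$ that it blocks. By Lemma~\ref{l:wire}(b), it blocks nothing outside $\gamma$. Let $\Gamma$ be the set of groups that have a solution made of sheltered facts.

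Suppose a solution of the whole system contains a fact $f$ that pins a point of $\gamma$. We claim that $\gamma\in\Gamma$. By Lemmas~\ref{l:wire}(b) and~\ref{l:no}(c), $f$ blocks no point of $\gamma$. Applying Lemma~\ref{l:no}(c) to a wire trigger inside $Z$ shows that $f$ touches, and hence pins, all points of $\gamma$. By \eqref{eq:meet}, every fact of the solution that blocks a point of $\gamma$ is sheltered for $\gamma$. This proves the claim.

We may therefore delete every fact that pins a point of a group outside $\Gamma$. Recompute $\Gamma$ and repeat until nothing changes.

The groups of $\Gamma$ can now be discarded. Let $N$ be a minimal solution for the points of the other groups. Add a sheltered solution $N_\gamma$ for each $\gamma\in\Gamma$. Suppose $g\in N_\gamma$ blocks $\theta\in\gamma$ and conflicts with a fact $g'$ from one of the other solutions. Let $\theta'$ be a point blocked by $g'$ among those that its solution serves. The fact $g$ does not block $\theta'$. If $g'$ does not block $\theta$, there are three cases.
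\begin{itemize}
\item If $g'$ pins $\theta$, Lemma~\ref{l:no}(d) contradicts the fact that $\ag(g,\theta)$ is sheltered.
\item If $g$ pins $\theta'$, then the group of $\theta'$ is in $\Gamma$. So $\ag(g',\theta')$ is sheltered, and the same contradiction arises.
\item Otherwise we have a wire of the sheltered type $\ag(g,\theta)$, which is impossible.
\end{itemize}
So $g'$ blocks every point that $g$ blocks. As $g'$ blocks points in two groups, it belongs to $N$. Dropping all such facts $g$ leaves a solution. After the groups of $\Gamma$ are discarded, no pins remain.

\paragraph{Systems without pins.}
A fact that blocks points in two groups is costly for both, by Lemma~\ref{l:wire}(b). By Lemma~\ref{l:no}(a) it touches all their points. Since there are no pins, it blocks both groups entirely.

Let $g$ be cheap for $\gamma$ and block a point of $\gamma$. Then it touches no point outside $\gamma$. Suppose $g$ conflicts with a fact $g'$ that blocks a point outside $\gamma$. Then $g'$ touches a point of $\gamma$, since otherwise every $\ag(g,\theta)$, $\theta\in\gamma$, would be a wire type. Hence
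\begin{equation}\label{eq:dom}
g'\text{ blocks all of }\gamma.
\end{equation}

The items are the groups that cannot be solved by cheap facts alone. An option for an item is a costly fact that solves it together with cheap facts. By Lemma~\ref{l:no}(b), a minimal solution for a group contains at most one costly fact. So every solution contains an option for each item.

Conversely, take a minimal conflict-free set of options covering all items. For each group not entirely blocked by one of these options, add the cheap facts that it needs. By \eqref{eq:dom}, this creates no conflict. Finally, an option that touches a second item blocks it entirely and is an option for it. So Lemma~\ref{l:match} decides the problem.

\subsection{Some minimal non-neutral flat contains no wire trigger}

Let $Z$ be such a flat, and put $\cN'=\cN\cup\{Z\}$. Notions without a prefix still refer to $\cN$. By Lemma~\ref{l:wire}(a), $M\cap Z$ is closed for every wire type $M$. So wire triggers are $\cN'$-triggers.

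For each group $\gamma$, let $\gamma^\circ$ be a copy over $Z$ of one of its points. This is an auxiliary point that solutions need not block. It is remote from all points outside $\gamma$, where we count $\delta^\circ$ as outside $\gamma$ for $\delta\ne\gamma$. A fact is \emph{wide} for $\gamma$ if it blocks $\gamma^\circ$. It is \emph{narrow} if it is wide for no group. The narrow facts form an $\cN'$-regular system with the points, to which induction applies. We record three properties.

\begin{enumerate}
\item[(N1)] \emph{A fact that touches $\gamma^\circ$ blocks no point outside $\gamma$.} Otherwise Lemma~\ref{l:wire}(b) or (c) gives a wire trigger inside $Z$.

\item[(N2)] \emph{Let $w$ be wide for $\gamma$ and conflict with a fact $t$ that blocks a point $\theta$ outside $\gamma$. Then $w$ pins $\theta$, and $\ag(w,\theta)\cap\ag(t,\theta)$ is open.} By (N1), $t$ does not touch $\gamma^\circ$ and $w$ does not block $\theta$. If $w$ did not touch $\theta$, then $\ag(w,\gamma^\circ)\subseteq Z$ would be a wire trigger. Now apply Lemma~\ref{l:no}(d). Taking $\theta=\delta^\circ$ and using (N1), we also see that wide facts of different groups never conflict.

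\item[(N3)] \emph{Suppose $Z\cap U$ is open, $M$ is an $\cN'$-trigger, and $Y\not\supseteq Z$ is a non-neutral flat. Then $M\cap Y$ is open.} The flat $Y$ contains a trigger $A$. As $Y\cap Z$ is neutral, $A$ is an $\cN'$-trigger. Apply Lemmas~\ref{l:wire}(d) and~\ref{l:no}(a) for $\cN'$.
\end{enumerate}

Call $(F,M)$ a \emph{tolerant pair} if $F$ is regular and closed, $F\cap Z$ is open, $M$ is a wire trigger, and $M\cap F$ is closed. Informally, a wide fact of type $F$ leaves a point unblocked but lets a wire block it.

\subsubsection{No tolerant pair exists}

Let $\Gamma$ be the set of groups $\gamma$ for which $\gamma\cup\{\gamma^\circ\}$ is solvable. The \emph{remainder} consists of the points of the other groups and all narrow facts.

A solution of the whole system contains no wide fact for a group outside $\Gamma$. By (N1), its narrow facts solve the remainder. By \eqref{eq:meet}, they respect $(\theta,\ag(w,\theta))$ whenever a wide fact $w$ of the solution pins a point $\theta$ of the remainder. So we reject if the remainder is unsolvable. We delete a wide fact $w$ of a group in $\Gamma$ if one of its pairs $(\theta,\ag(w,\theta))$ is respected by no solution of the remainder. Both tests are inductive calls. Recompute $\Gamma$ and repeat.

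Suppose the process stops without rejecting. We show that the system is solvable. Lemma~\ref{l:no}(e) applies to the pairs of the surviving wide facts of groups in $\Gamma$; its hypothesis follows from (N1) and \eqref{eq:meet}. Let $N$ be a minimal solution of the remainder that respects all these pairs. For $\gamma\in\Gamma$ take a minimal solution $N_\gamma$ of $\gamma\cup\{\gamma^\circ\}$. By (N2), its wide facts conflict neither with $N$ nor with the wide facts of other groups.

Let $h\in N_\gamma$ be narrow, let $\theta$ be any point that only $h$ blocks in $N_\gamma$, and put $M=\ag(h,\theta)$. Choose a wide $w\in N_\gamma$ and put $F=\ag(w,\theta)$. Then $F$ is closed and $F\cap Z$ is open, so $Z\cap U$ is open. By \eqref{eq:meet}, $M\cap F$ is closed. As there is no tolerant pair,
\begin{equation}\label{eq:int}
\text{for every closed $F'$, the set $M\cap F'$ is not a wire trigger.}
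\end{equation}
This includes $M$ itself, for $F'=U$. Let $\theta'$ be any point outside $\gamma$.

First, $\theta'$ is remote from $\theta$. Otherwise put $Y=\ag(\theta,\theta')$. By (N3), $M\cap Y$ is open, so $h$ blocks the copy of $\theta$ over $Y$. Copy that point and $h$ over $Z$, obtaining $\eta$ and $h'$. Then $h'$ blocks $\eta$ and conflicts with $h$, and $\ag(\theta,\eta)=Y\cap Z$ is neutral. The set $\ag(h',\theta)=M\cap Z$ is closed. It contains no trigger, since by Lemma~\ref{l:wire}(c) that would be a wire trigger inside $Z$. So $M$ is a wire type, contradicting \eqref{eq:int}.

Second, $h$ does not touch $\theta'$. Blocking is excluded by Lemma~\ref{l:wire}(b) and \eqref{eq:int}. If $h$ pinned $\theta'$, the trigger involved would be a wire trigger and hence an $\cN'$-trigger. So $h$ would pin $\theta'$ relative to $\cN'$. But $M$ is an $\cN'$-wire type by Lemma~\ref{l:wire}(d), contradicting Lemma~\ref{l:no}(c).

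Now let $h$ conflict with a fact $g'$ that blocks $\theta'$. If $g'$ does not touch $\theta$, then $M$ is a wire type. If $g'$ pins $\theta$, then $M\cap\ag(g',\theta)$ is a wire trigger by Lemmas~\ref{l:no}(d) and~\ref{l:wire}(c). Both contradict \eqref{eq:int}. So $g'$ blocks $\theta$.

Every fact of $N$, or of $N_\delta$ with $\delta\ne\gamma$, blocks a point outside $\gamma$. By (N1) and the second observation, the facts of $N_\delta$ block nothing outside $\delta$. Hence any such fact that conflicts with $h$ lies in $N$ and blocks all points that only $h$ blocks in $N_\gamma$. Before forming the union, replace the narrow part of each $N_\gamma$ by a minimal subset blocking the points of $\gamma$ left unblocked by $N$ and by the wide facts. The argument above applies to each retained fact and a point of its own, so no retained fact conflicts with $N$ or with another $N_\delta$. The union is a solution.

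\subsubsection{A tolerant pair exists}

Now $Z\cap U$ is open. For a tolerant pair $(F,M)$, the \emph{seesaw} at a point $\theta$ consists of $w=\theta[F]$ and a copy $(w',\theta')$ of $(w,\theta)$ over $Z$. The facts $w,w'$ conflict. Of the two points, $w$ blocks only $\theta'$ and $w'$ blocks only $\theta$. The facts $\theta[M]$ and $\theta'[M]$ each block only their own point, and conflict with neither $w$ nor $w'$.

\begin{enumerate}
\item[(T1)] \emph{Every non-neutral flat contains $Z$.} Otherwise let $Y$ be one that does not. By (N3), $M\cap Y$ is a wire trigger. Take points $\theta_1,\theta_2$ that agree on $Y$, and glue a seesaw at each. The set $F\cap Y$ is closed by (N1). Add $h_0=\theta_1[M\cap Y]$ and $h_i=\theta_i'[M]$. This is a switch, with solutions $\{h_0,w_1,w_2\}$ and $\{w_1',w_2',h_1,h_2\}$.

\item[(T2)] \emph{There are no pins.} Otherwise take a seesaw at $\theta$, and glue at $\theta$ two facts $f_i$ that pin it, with remote blocked points $\eta_i$. Add $t=\theta[M]$, $h_0=\theta'[M]$ and $h_i=\eta_i[M]$. By Lemma~\ref{l:no}(c), $t$ conflicts with both $f_i$. No trigger inside $Z$ lies in a pin type, so $f_i$ conflicts with neither $w'$ nor $h_0$, and does not block $\theta'$. This is a switch, with solutions $\{h_0,w',f_1,f_2\}$ and $\{w,t,h_1,h_2\}$.

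\item[(T3)] \emph{If $(\ag(w,\theta),M)$ is tolerant and a narrow fact $t$ blocks $\theta$, then $t$ does not conflict with $w$.} Otherwise take $\theta,w,t$ and two copies $\theta_1,\theta_2$ of $\theta$ over $Z$. Add $h_0=\theta[M]$ and $h_i=\theta_i[M]$. This is a switch, with solutions $\{h_0,w\}$ and $\{t,h_1,h_2\}$.

\item[(T4)] \emph{If $(\ag(w,\theta),M)$ is tolerant and $w$ does not block a point $\theta_2$ in the group of $\theta$, then $M\cap\ag(\theta,\theta_2)$ is open.} Put $F=\ag(w,\theta)$ and $Y=\ag(\theta,\theta_2)$. By \eqref{eq:meet}, $F\cap Y$ is closed. Suppose $M\cap Y$ is closed too. Take $\theta$ and $\theta_2$ with a new seesaw glued at $\theta$. Add $h_0=\theta'[M]$, $h_1=\theta[M]$ and $h_2=\theta_2[M]$. This is a switch, with solutions $\{h_0,w'\}$ and $\{w,h_1,h_2\}$, where $w,w'$ are the facts of the seesaw.
\end{enumerate}

By Lemmas~\ref{l:wire}(d) and~\ref{l:no}(a), the flats that contain an $\cN'$-trigger are closed under intersection. Let $Z'$ be the least one. By (T1), $Z\subsetneq Z'$. Let $\cN''$ consist of the flats not containing $Z'$. Narrow facts are $\cN''$-regular, and $Z\in\cN''$. A \emph{cell} is a class of points with the same values on $Z'$. Relative to $\cN''$, different cells are remote, and narrow facts have three properties.
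\begin{itemize}
\item They pin no point, by Lemmas~\ref{l:wire}(d) and~\ref{l:no}(c).
\item None blocks points in two cells. Suppose $g$ blocks $\theta$ and $\eta$ in different cells. Take one copy of $(g,\theta)$ over $Z$, and glue another at $\eta$. The two copies of $g$ agree on the closed set $\ag(g,\eta)\cap Z$, contradicting Lemma~\ref{l:no}(f).
\item If a conflict-free set of narrow facts blocks a nonempty subset of a cell, then a single one of them blocks that subset, by Lemmas~\ref{l:wire}(d) and~\ref{l:no}(b).
\end{itemize}

Return to $\cN$. By (T1), (T2), (N1) and the second property, a fact that blocks a point of one group touches no point of another. So a cheap fact that blocks a point of $\gamma$ conflicts with no fact that blocks a point outside $\gamma$; such a conflict would make it costly. Wide facts are cheap for their group. We discard all groups that can be solved by cheap facts. The other groups yield items as follows.

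If no solution for $\gamma$ contains a fact wide for $\gamma$, each cell of $\gamma$ is an item. Its options are the narrow facts that block the whole cell. By the third property, every solution contains one.

Otherwise $\gamma$ itself is an item. Its options are the narrow facts that solve $\gamma$ together with wide facts. We show that every solution $N$ for $\gamma$ contains an option. Let $N^*=N$ if $N$ contains a wide fact for $\gamma$, and otherwise let $N^*$ be any solution for $\gamma$ that does. Let $W$ be the set of facts of $N^*$ that are wide for $\gamma$. Some point $\theta\in\gamma$ is blocked by no cheap fact of $N^*$. It is blocked by a costly fact $h\in N^*$. By \eqref{eq:meet}, the pair $(\ag(w,\theta),\ag(h,\theta))$ is tolerant for every $w\in W$. By (T4), all points of $\gamma$ left unblocked by $W$ lie in the cell of $\theta$. A single narrow fact $t\in N$ therefore blocks them all. By (T3), $W\cup\{t\}$ is conflict-free, so $t$ is an option.

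Conversely, a conflict-free set with one option per item extends to a solution, because the cheap facts to be added create no conflicts between groups. Options are computed by inductive calls, and Lemma~\ref{l:match}, applied for $\cN''$, decides whether such a set exists.

This completes the induction. If there is no switch, $D_q$ is in PTIME. Together with Lemma~\ref{l:hard}, this proves Theorem~\ref{t:one}.\qed

\section{Several inconsistent relations}\label{s:many}

\subsection{Chains}

We use the following result of Koutris and Wijsen \cite{KW17} (Theorem 2 of the arXiv version): for every self-join-free Boolean conjunctive query with one key per relation, consistent answering is in PTIME or co-NP-complete. An empty key can be simulated by a key position that holds a constant.

\begin{lemma}\label{l:chain}
If the FDs of every soft atom form a chain, then $D_q$ is in PTIME or co-NP-complete.
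\end{lemma}
\begin{proof}
We transform $q$ into a query with one key per relation whose problem is many-one equivalent.

Let $R$ be soft, with FDs $K_i\to Y_i$ and $K_1\subseteq K_2\subseteq\cdots$. Put $W=K_1\cup Y_1$. A repair of $R$ chooses one $W$-value for each $K_1$-value, and then repairs the facts with that $W$-value. Let $R_1$ be an atom on $W$ with key $K_1$. If $R$ shares no variable outside $W$, replace it by $R_1$; projection and padding give the two reductions.

Otherwise replace $R$ by $R_1$ and an atom $R'$ on $U_R$ with the FDs $K_i\cup W\to Y_i$, $i\ge2$. One reduction takes $R'=R$ and lets $R_1$ be its projection. For the other, keep the $R'$-facts whose projection is in $R_1$, and pad each $R_1$-fact that has no extension with new values. The padded facts occur in no match. Repeat with $R'$.

Next let $S$ be rigid. Drop its FDs, and for each FD $K\to Y$ add two soft atoms on $K\cup Y$ with key $K$. One reduction fills both with the projection of $S$. For the other, call a $K$-value \emph{forced} if both new relations contain exactly one fact for it, the same in both. Every repair keeps the facts of forced values. In some repair the two relations share no other fact. So it suffices to keep the $S$-facts whose projections are all forced facts, and these satisfy $\Sigma_S$.
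\end{proof}

\subsection{Decomposing the attack graph}

Let $\cS$ be a strong component of the attack graph that is not attacked from outside. Obtain $q_1$ from $q$ by declaring all atoms outside $\cS$ rigid. Obtain $q_2$ by making each atom $S\in\cS$ rigid, with the FD $\emptyset\to U_S$.

\begin{lemma}\label{l:dec}
For arbitrary FDs, $D_{q_1}$ and $D_{q_2}$ reduce to $D_q$. If both are in PTIME, so is $D_q$.
\end{lemma}
\begin{proof}
An instance for $q_1$ or $q_2$ is an instance for $q$ with the same repairs. This gives the first claim.

For the second, let $Z$ be the set of variables of the atoms in $\cS$. Consider the valuations $\beta$ of $Z$ whose $\cS$-facts are in the instance. Call $\beta$ \emph{certain} if it extends to a match in every repair of the relations outside $\cS$. This is an instance of $D_{q_2}$, so the certain valuations can be listed in PTIME.

Fix a repair $r_0$ of the relations in $\cS$. For a repair $r\supseteq r_0$ of the whole instance, let $A(r)$ be the set of restrictions to $Z$ of its matches. We claim that if $A(r)$ is minimal, then all its members are certain. Otherwise some $\beta\in A(r)$ is missing from $A(r^*)$, for a repair $r^*\supseteq r_0$. Among the repairs with the same set $A(r)$, choose $r$ to maximize $|r\cap r^*|$.

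Let $\theta$ be a match in $r$ that extends $\beta$. For some soft $R\notin\cS$ we have $\theta_R\notin r^*$, so $\theta_R$ conflicts with some $h\in r^*$. Insert $h$ into $r$, remove the facts conflicting with it, and extend to a repair $r'$. Only $R$ changes, and $|r'\cap r^*|>|r\cap r^*|$. It suffices to show $A(r')\subseteq A(r)$.

Let $\theta'$ be a match in $r'$ with $\theta_R'\notin r$. Then $\theta'_R$ conflicts with a removed fact, which conflicts with $h$, which conflicts with $\theta_R$. So $\theta$ and $\theta'$ are equal on $K_R$. Their other facts lie in the same consistent relations, so they are equal on $R^+$. Let $D$ be the set of variables reachable from $U_R\setminus R^+$ through atoms while avoiding $R^+$. The valuation that equals $\theta$ on $D$ and $\theta'$ elsewhere is a match in $r$. Since $R$ attacks no atom of $\cS$, we have $D\cap Z=\emptyset$. So this match equals $\theta'$ on $Z$, which proves the claim.

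Thus $q$ is consistently true iff every repair of the relations in $\cS$ contains the facts of a certain valuation. We turn this into an instance of $D_{q_1}$. Extend each certain $\beta$ by its own nulls, and chase these valuations with the FDs of the atoms outside $\cS$. Let $r_1$ consist of the resulting facts of those atoms. In any repair of the relations outside $\cS$, choose a match for each certain $\beta$. This choice gives a homomorphism from $r_1$ to the repair that fixes the values at $Z$. So the chase succeeds, $r_1$ is consistent, and exactly the certain valuations extend to matches in $r_1$. The relations of $\cS$ together with $r_1$ form the required instance.
\end{proof}

\begin{theorem}\label{t:main}
Let $q$ be a self-join-free Boolean conjunctive query without built-in predicates. Suppose that the FDs of each atom on a cycle of the attack graph form a chain. Then $D_q$ is in PTIME or co-NP-complete, whatever FDs the other atoms carry.
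\end{theorem}
\begin{proof}
We use induction on the number of soft atoms. If there are none, evaluate $q$. Otherwise choose $\cS$ as above. The dichotomy holds for $q_1$, by Theorem~\ref{t:one} if $|\cS|=1$ and by Lemma~\ref{l:chain} otherwise. In $q_2$ the closures $R^+$ can only grow, so its attack graph is a subgraph of that of $q$. The dichotomy holds for $q_2$ by induction. Now apply Lemma~\ref{l:dec}.
\end{proof}

\begin{corollary}
The dichotomy holds for arbitrary FDs on all relations whenever the attack graph is acyclic. In particular, it holds for all single-atom queries, and for all queries whose atoms share no variables.
\end{corollary}

\section{Related work}\label{s:related}

Repairs and consistent answers were introduced by Arenas, Bertossi and Chomicki \cite{ABC}. The results of \cite{CM} are the starting point of this paper. Their hard single-atom query under two keys is one member of the family classified by Theorem~\ref{t:one}. Fuxman and Miller \cite{FM} began the query-by-query classification for primary keys. Kolaitis and Pema \cite{KP} settled self-join-free queries with two atoms, and Koutris and Wijsen \cite{KW17} settled all self-join-free queries.

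Section~\ref{s:many} owes its plan to that line of work. Attack graphs are due to Wijsen \cite{Wij}. The claim about minimal sets $A(r)$ adapts the frugal repairs and the treatment of unattacked variables in \cite{KW17}. Relations known to be consistent appear in \cite{KS}, and their simulation by two copies follows \cite{KW17}.

For richer constraints, the classifications that we know answer other questions. First-order rewritability is characterized for several keys \cite{KW20}, and for primary keys with unary foreign keys \cite{HW}. Counting repairs under FDs is classified in \cite{LKW}, where chains mark the tractable case, and counting the repairs that satisfy a query is classified in \cite{CLPS}. Hannula \cite{Han} studies combined complexity under primary keys.

Matching has been used before in consistent query answering \cite{KP,FPSS} and in computing optimal repairs \cite{LKR}. The contrast between fan-out and matching behind our switches is familiar from Feder's work on constraint satisfaction \cite{Feder}. Discarding groups that can be solved without harming the others is analogous to the use of autarkies in satisfiability testing \cite{MS}.

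\section{Conclusions and future work}\label{s:concl}

For self-join-free conjunctive queries without built-in predicates, arbitrary FDs admit a PTIME/co-NP-complete dichotomy as long as every atom on an attack cycle has a chain of FDs. With one inconsistent relation there is no restriction on the FDs, and the absence of a switch is what yields the algorithm.

Two questions remain. The first is to remove the condition on attack cycles. By Lemma~\ref{l:dec}, it is enough to treat queries whose attack graph is strongly connected. The second is to decide whether a switch exists. All the switches that we construct have bounded size, except those in Lemma~\ref{l:no}(e). A size bound there would make our classification effective.

\end{document}
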